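# Dynamic Transshipment among L Locations with Fixed Transshipment Costs: Under SETH the Optimal Exponent Is Asymptotically L²

Claude

*Autonomous unpublished manuscript*

**Abstract:** Herer and Tzur solved the two-location dynamic transshipment problem over $T$ periods in $O(T^4)$ time. We ask how far this result extends to a fixed number $L$ of locations. Costs are stationary, each link has a fixed and a variable transshipment cost, and stock may cross several links in one period. We give an exact algorithm that uses $O(T^{L^2+1}\log T)$ arithmetic operations. Our main result is that, under the Strong Exponential Time Hypothesis (SETH), every exact algorithm has an exponent of at least $L^2-O(L^{3/2})$. The hard instances have widely differing costs, given to high precision. The quadratic exponent requires both fixed transshipment costs and a holding cost differential. If either is absent, $O(T^{L+1}\log T)$ operations suffice.

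## 1. INTRODUCTION

A firm that stocks one item at several locations can benefit from moving stock between them even when demand is known in advance. Several locations can then share a replenishment, and stock can wait where storage is cheap. Herer and Tzur [6] introduced the dynamic transshipment problem to study these savings. For two locations they decomposed an optimal plan into basic blocks, and found the best decomposition as a shortest path in a network with one node for each pair of periods. Their algorithm takes $O(T^4)$ time, also when transshipments carry fixed costs. They expected the analysis to serve as a basis for work on more locations.

The direct analogue of their block network for $L$ locations has one node for each $L$-tuple of periods, and hence $O(T^{2L})$ arcs. This suggests a running time of $T^{O(L)}$. The intuition is that, when costs do not change over time, one date per location should describe the stock held there.

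We show that this intuition fails. What a unit has cost so far depends on how long it has stayed at each location. With fixed transshipment costs a unit cannot always take its cheapest route, since it shares shipments with other units. The stock at each of the $L$ locations can therefore carry almost $L$ independent durations, and all of them can matter to later decisions.

Our results concern the replenishment network of [6] with $L$ locations, where $L$ is fixed.

- If the holding costs take $r$ distinct values, the problem can be solved with $O(T^{rL+1}\log T)$ operations (Theorem 1).
- Under SETH, no exact algorithm has an exponent below $L^2-O(L^{3/2})$. Under the weaker Exponential Time Hypothesis (ETH), the exponent cannot be $o(L^2)$ (Theorem 2 and Corollary 1).
- With identical holding costs, or without fixed transshipment costs, $O(T^{L+1}\log T)$ operations suffice (Theorem 3).

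Under SETH the best exponent is thus $(1+o(1))L^2$. Under ETH, no generalization of basic blocks can give a $T^{O(L)}$ algorithm.

Section 2 reviews related work and Section 3 defines the model. Section 4 presents the algorithm, and Section 5 proves the lower bound. Section 6 treats special cases and joint replenishment costs, and Section 7 concludes.

## 2. LITERATURE REVIEW

The problem extends the single-location model of Wagner and Whitin [12]. The closest earlier work is the two-location analysis in [6] and its sequel [7]. The sequel considers many locations with identical holding costs. It proves NP-hardness and gives an exponential time exact procedure and a heuristic. Cunha, Kramer, and Melo [4] show that single-item multiplant lot sizing is NP-hard even with one period. These hardness results let the number of locations grow, so they do not determine how the running time depends on $T$ for a given system.

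More is known for serial systems, in which stock moves in one direction only. Zangwill [13] gave a polynomial algorithm when demand occurs at the last stage. For demand at all stages, Ahmed, He, Li, and Nemhauser [2] gave an algorithm whose exponent is quadratic in the number of stages. Zhao and Zhang [14] obtained faster algorithms. We know of no earlier lower bound showing that a single-item uncapacitated model needs an exponent superlinear in the number of locations.

Several of our tools have precedents. Distance labels are standard dynamic programming states in networks of small width (see, e.g., Katsikarelis, Lampis, and Paschos [10]). Counting the sums of a few distinct numbers is also standard, and Mehiri, Absi, and Suzanne [11] develop this principle for capacitated lot sizing. Abboud, Bringmann, Hermelin, and Shabtay [1] apply it to bicriteria paths with few distinct arc lengths. They also prove a lower bound by encoding digits in the number of times each length is used, an idea that we use as well. Our way of obtaining a square from products of earlier and later choices is that of half-products (Badics and Boros [3]). Finally, grouping Boolean variables into a few large choices is a common step in reductions from SETH (see Cygan et al. [5]).

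The main new task here is to give almost every location a number with almost $L$ digits, although the same locations must serve both to create the digits and to store them. Moreover, this has to be enforced with stationary costs.

## 3. NOTATION AND PRELIMINARIES

An instance has locations $i=1,\dots,L$, periods $t=1,\dots,T$, and the following nonnegative rational data:

- $d_{it}$, the demand at location $i$ in period $t$;
- $h_i$, the holding cost per unit and period at location $i$;
- $K_i$ and $c_i$, the fixed and unit replenishment costs at location $i$;
- $A_{ij}$ and $\hat c_{ij}$, the fixed and unit costs of a transshipment from $i$ to $j$.

The *replenishment network* has a source and a node $(i,t)$ for each location and period. Replenishment arcs go from the source to every node. Inventory arcs go from $(i,t)$ to $(i,t+1)$, and transshipment arcs go from $(i,t)$ to $(j,t)$ for $j\ne i$. The problem is to find a minimum cost flow that meets all demands. For $L=2$ this is the model of [6, Section 6.1].

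**DEFINITION 1:** A *schedule* $S$ is a set of replenishment and transshipment arcs, which are called *open*. Inventory arcs are always open. The *price* $\pi(i,t)$ is the length, measured in unit costs, of a shortest open path from the source to $(i,t)$. It is infinite if no such path exists. The *cost* of $S$ is the sum of the fixed costs of its arcs plus $\sum_{i,t}d_{it}\pi(i,t)$, where $0\cdot\infty=0$.

**OBSERVATION 1:** The optimal value equals the minimum cost of a schedule.

Indeed, routing every demand along a shortest open path gives a flow that costs no more than the schedule. Conversely, the arcs used by a flow form a schedule that costs no more than the flow.

We use two hypotheses from [8, 9] about formulas with $N$ variables. ETH asserts that, for some $\delta>0$, 3-SAT cannot be solved in $O(2^{\delta N})$ time. SETH asserts that for every $\delta>0$ there is a $q$ such that $q$-SAT cannot be solved in $O(2^{(1-\delta)N})$ time. Constants in bounds that are stated in terms of $T$ may depend on $L$.

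## 4. SOLUTION FRAMEWORK

The states of our algorithm are the *price vectors* $(\pi(1,t),\dots,\pi(L,t))$. The following property limits their number.

**PROPERTY 1:** An open path between two location nodes that visits at most $\lambda$ locations can be replaced by an open path that is no longer and has at most $2^\lambda-2$ transshipment arcs.

**PROOF:** The case $\lambda=1$ is clear. For $\lambda>1$, let $i$ have the least holding cost among the locations visited. Replace the part of the path between its first and last visits to $i$ by inventory arcs at $i$. This does not increase the length. The parts before and after avoid $i$, and each is joined to $i$ by one arc. By induction, $2(2^{\lambda-1}-2)+2$ transshipment arcs suffice. ∎

**THEOREM 1:** For fixed $L$, an instance with $r$ distinct holding costs can be solved with $O(T^{rL+1}\log T)$ arithmetic operations and comparisons. In particular, $O(T^{L^2+1}\log T)$ operations always suffice.

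**PROOF:** By Property 1, a finite price is the sum of one unit replenishment cost, fewer than $2^L$ unit transshipment costs, and fewer than $T$ copies of each of the $r$ holding costs. Over all schedules there are therefore $O(T^r)$ prices and $O(T^{rL})$ price vectors.

The price vector of period $t-1$ and the set of arcs opened in period $t$ determine both the price vector of period $t$ and that period's contribution to the cost. There are $2^{L^2}$ such sets. Start in period 0 with all prices infinite. In each period generate all successors, sort them, and keep the cheapest way of reaching each vector. The cheapest state of period $T$ gives an optimal schedule. ∎

## 5. THE LOWER BOUND

**THEOREM 2:** Fix integers $s\ge2$ and $3\le k\le s^2$, and let
$$L=k+9s+3,\qquad \nu=k\,(k-\lfloor k/s\rfloor).$$
Under SETH, there is no $\varepsilon>0$ for which the $L$-location problem can be solved exactly in $O(T^{\nu-\varepsilon})$ time. This holds even if all $K_i$ are zero, all $d_{it}$ and $\hat c_{ij}$ are positive, and all data have $O(\log T)$ bits.

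The proof is a reduction from satisfiability. Section 5.1 shows that demands can imitate fixed costs that vary over time. Section 5.2 encodes a formula as a quadratic form. Sections 5.3 and 5.4 build an instance in which certain schedules cost a constant plus this form. Section 5.5 shows that no other schedule needs to be considered.

### 5.1. Timetabled Instances

**DEFINITION 2:** In a *timetabled instance* all $K_i$ are zero and every positive demand is at least 1. Unit costs may be infinite, which means that the corresponding arcs are absent. Some locations are *gates*. A gate $i$ has no demand and has $h_i=c_i=\infty$. In each period $t$ it has a *toll* $\varphi_{it}\in[0,\infty]$, which is added to the fixed cost of every transshipment arc entering $(i,t)$.

**PROPERTY 2:** Let a timetabled instance have optimal value OPT, and let $V\ge0$. One can construct a number $V'$ and an ordinary instance, with optimal value $\mathrm{OPT}'$, such that
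$$\mathrm{OPT}\le V\ \Longrightarrow\ \mathrm{OPT}'\le V'\ \Longrightarrow\ \mathrm{OPT}<V+1.$$
The ordinary instance has the same $L$ and $T$, zero $K_i$, and positive $d_{it}$ and $\hat c_{ij}$. The construction takes $O(T)$ arithmetic operations.

**PROOF:** Put $\bar\varphi_{it}=\min(\varphi_{it},V+1)$. Let $R$ be the sum of $V+1-\bar\varphi_{it}$ over all gate nodes, and let $P$ be the sum of the finite unit costs of all arcs. Choose an integer $M>\max(V+R+1,\,P,\,4RP)$, and set $V'=V+R+\frac12$. Modify the instance as follows:

- Replace every infinite unit cost by $M$.
- Remove the tolls, and add $V+1$ to the fixed cost of every transshipment arc entering a gate.
- Give each gate node $(i,t)$ the demand $(V+1-\bar\varphi_{it})/M$.

Suppose that a schedule of the timetabled instance costs at most $V$. Keep only the arcs of a shortest path tree, and then open all replenishment arcs, which is free. In the new instance, a gate node with an open entering transshipment arc has exactly one such arc, and its price is at most $P$. Every other node has price at most $M$. The new cost is therefore at most $V+R+RP/M\le V'-\frac14$.

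Now raise all demands and unit transshipment costs by $\eta\in(0,1]$. This schedule becomes more expensive by at most $\eta LT(M+LT+\sum d_{it})$. We choose $\eta$ so that this is at most $\frac14$, which proves the first implication.

Conversely, let a schedule cost at most $V'$ in the new instance. Undoing the increase by $\eta$ cannot raise its cost. Each original positive demand has price below $M$, so its shortest path uses only arcs of the timetabled instance. Consider a gate node with $w$ open entering transshipment arcs. If $w=0$, its price is at least $M$. If $w\ge1$, it incurs added fixed costs of $w(V+1)$. In either case it contributes at least $(V+1-\bar\varphi_{it})+w\bar\varphi_{it}$.

Thus the schedule, with absent arcs deleted, costs at most $V+\frac12$ in the timetabled instance with tolls $\bar\varphi$. It then pays no toll equal to $V+1$, so its cost under $\varphi$ is the same. ∎

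### 5.2. Encoding a Formula

Take a formula in conjunctive normal form with $N$ variables and exactly $q$ literals per clause, repetitions being allowed. Put
$$b=\lceil N/\nu\rceil,\qquad n=q2^b,\qquad \ell=k+2s.$$
Locations $1,\dots,\ell$ will be called *stores*.

**DEFINITION 3:** A *pass* with base $a$ and length $\lambda\le s^2$ is a sequence of $\lambda$ *steps*, in which step $j$ *visits* store $a+\lambda-j$. Each step has a *digit* in $\{0,\dots,n-1\}$. The digit is always 0 if $s$ divides $j$. Some digits of a step may be declared *forbidden*, and the others are *allowed*.

After its last step, a pass is *contained* in its base store. A visit to a store erases its previous content. A step that visits a store $i\ge2$ may be declared *shifting*. In that case the content of store $i-1$ is copied to store $i$ after the visit and before the next step.

There are $k-\lfloor k/s\rfloor$ indices $j\le k$ that are not divisible by $s$. Assign each Boolean variable to a pair $(a,j)$, where $1\le a\le k$ and $j$ is such an index. There are $\nu$ pairs, so we can do this with at most $b$ variables per pair. We use the following passes, in the order given.

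1. First come $X_1,\dots,X_k$, each with base 1 and length $k$. Their allowed digits are the multiples of $q$. A digit $q\xi$ in step $j$ of $X_a$ gives values to the variables of the pair $(a,j)$ through the $b$ bits of $\xi$. The steps of $X_a$ that visit stores $a,a-1,\dots,2$ are shifting. No other step is shifting.

2. Each clause then has a pass $I$ with base $k+1$ and length 1. Its allowed digits are $0,\dots,q-1$, and its digit names a literal that is claimed to be true. Before the next clause begins, each literal $y=0,\dots,q-1$ of this clause has the following passes. Here $(a,j)$ is the pair of the literal's variable.

   - A pass $J$ with base $k+2$, length 1, and allowed digits $0,\dots,q-1$.
   - Passes $Y_1,\dots,Y_s$, where $Y_g$ has base $k+2+g$ and length $s-1$. Step $j'$ of $Y_g$ is said to have *position* $(g-1)s+j'$. At position $j$ we forbid the digits $q\xi+y$ for which $\xi$ makes the literal false. All other digits are allowed.

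**EXAMPLE 1:** Let $k=3$. After $X_2$, stores 1 and 2 contain $X_2$ and $X_1$. Pass $X_3$ visits store 3, and $X_1$ is copied there. It then visits store 2, and $X_2$ is copied there. Finally it visits store 1. Each of the three passes has visited every store, yet all three are retained.

In general, induction shows that after $X_a$ store $i$ contains $X_{a+1-i}$ for all $i\le a$. The passes that follow $X_k$ do not visit stores $1,\dots,k$.

Let $m$ be the total number of steps, and put
$$\rho=300(\ell+3)m^4,\qquad \gamma=\rho+1/n.$$
For a pass $p$ with base $a$, length $\lambda$, and digits $x_1,\dots,x_\lambda$, define its *value* $z_p$ and its normalized value $Z(p)$ by
$$z_p=\sum_{j}\gamma^{a+\lambda-j}x_j,\qquad Z(p)=\gamma^{-a-\lambda}z_p=\sum_j\gamma^{-j}x_j.$$
For each literal of each clause we impose two equations on its passes:
$$Z(I)-Z(J)=0,\qquad Z(X_a)+\gamma^{1-j}Z(J)-\sum_{g=1}^s\gamma^{-(g-1)s}Z(Y_g)=0.\tag{1}$$
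Multiplying any left side by $(\rho n+1)^{s^2}$ gives an integer. Let $Q$ be the sum of the squares of all these integers. It is a quadratic form in the values $z_p$. We write $Q(x)$ for its value at the vector $x$ of all $m$ digits.

**PROPERTY 3:** If the formula is satisfiable, then $Q(x)=0$ for some vector $x$ of allowed digits. Otherwise $Q(x)\ge1$ for every such vector.

**PROOF:** After multiplication by $\gamma^{s^2}$, each left side in (1) is a polynomial in $\gamma$ whose coefficients are integers of absolute value below $n$. The denominator of $\gamma$ in lowest terms is $n$. By the rational root theorem, such a polynomial vanishes at $\gamma$ only if all its coefficients vanish.

Hence (1) says exactly that $J$ has the same digit as $I$, and that the $Y_g$ repeat the digits of $X_a$, except that the digit of $I$ is added at position $j$. (Positions beyond $k$ have digit 0.) The resulting digit at position $j$ is forbidden precisely when $I$ names this literal and the literal is false. So (1) has an allowed solution exactly when some assignment gives every clause a true literal. ∎

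A *partner* of a pass $p$ is an earlier pass that occurs in an equation together with $p$. The following observation is immediate from the choice of bases.

**OBSERVATION 2:** A pass $p$ has at most $s+1$ partners. Throughout $p$, each partner is contained in a store that $p$ does not visit.

### 5.3. Representing Values by Prices

We now build a timetabled instance. A pass will be the journey of one lot, and a digit will be the time that the lot spends in a store. Put
$$\sigma=\frac1{3m},\qquad \Theta=6mn(\rho+1)^\ell,\qquad T=3m\Theta.$$
Then $\sigma T=\Theta$. Every value $z_p$, and every partial sum of its terms, is at most $2n\gamma^\ell\le\sigma\Theta$.

Store $i$ has holding cost $h_i=1+\gamma^i$. With the convention $h_0=2$, we have for $1\le i\le\ell$
$$h_i\ge\rho h_{i-1}/2,\qquad\text{and hence}\qquad h_i\Theta/2>2h_{i-1}T\ge4T.\tag{2}$$

Number all steps consecutively by $\tau=1,\dots,m$. Step $\tau$ has the *deadline* $e_\tau=2\tau\Theta$ and the *window* $\{e_\tau-n+1,\dots,e_\tau\}$. A shifting step also has the *shift period* $e_\tau+\Theta$. A pass $p$ whose first step is $\tau$ *starts* in period $t_p=e_\tau-n$.

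Between visits a lot waits in a *carrier*. There are $s-1$ minor carriers $U_1,\dots,U_{s-1}$ with holding cost 1, and $s$ major carriers $U'_1,\dots,U'_s$ with holding cost $1-\sigma$. The carrier of the $j$th step of a pass is $U'_{j/s}$ if $s$ divides $j$, and $U_{j\bmod s}$ otherwise. The stay in a major carrier will make the lot cheap enough to use the minor carriers again.

The remaining locations cannot hold stock. They and their links are as follows, where $F>0$ will be chosen later.

- An *origin* has unit replenishment cost 0. It is linked to a *start gate*, which is linked to $U_1$. The start gate has toll 0 in the periods $t_p$.
- Each carrier has an *entry gate*, with links from all stores and a link to the carrier. If steps $\tau$ and $\tau+1$ belong to the same pass, the entry gate of the carrier of step $\tau+1$ has toll 0 in period $e_\tau$.
- Each carrier is linked to its own *exit gate*. The exit gate of the carrier of step $\tau$ has toll 0 throughout the window of $\tau$.
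- A gate $G$ has links from all exit gates and to all stores, each with fixed cost $F$. Its toll in period $e_\tau-y$ is finite if $y$ is an allowed digit of step $\tau$. These tolls will be chosen later.
- A gate $G'$ has a link from each store $i<\ell$, with fixed cost $(\ell-i)F$. It has a link to each store, with fixed cost $F$. Its toll is 0 in the shift periods.
- There are $s+2$ *readers*, which are described in Section 5.4. No link leaves a reader.

All other tolls are infinite. Apart from the arcs into readers, all other links and replenishment arcs are absent, and the costs of the listed links are zero unless stated. The number of locations is
$$\ell+3(2s-1)+2+2+(s+2)=k+9s+3=L.$$

We call the arcs whose fixed cost was just set to a positive multiple of $F$ *costly*. We call the windows and the shift periods *active intervals*. Distinct active intervals are at least $\Theta/2$ periods apart.

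**DEFINITION 4:** The *canonical schedule* $S(x)$ of a digit vector $x$, allowed or not, opens the following costly arcs for each step $\tau$. Let $i$ be the store visited in that step.

1. In period $e_\tau-x_\tau$, the two arcs from the exit gate of the step's carrier through $G$ to $i$.
2. If the step is shifting, the two arcs from store $i-1$ through $G'$ to $i$ in its shift period.

It also opens every arc whose fixed cost, toll included, is zero, and it supplies the readers as cheaply as possible.

**OBSERVATION 3:** In a canonical schedule, and in any schedule of finite cost, a path from the source can enter a store only in an active interval. Hence, if a path is in store $i$ during an active interval but entered it before that interval, its length is at least $h_i\Theta/2$.

Consider a unit that enters $U_1$ in period $t_p$ and, at each deadline of pass $p$, moves directly to the next carrier. Let $\kappa_p(t)$ be its holding cost up to period $t$. This number does not depend on $x$, and $\kappa_p(t)\le t-t_p$. Let $z_p^{<j}$ be the part of $z_p$ contributed by steps $1,\dots,j-1$. Note that
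$$\kappa_p(t)+z_p^{<j}\le t-t_p+\sigma\Theta\le2T.\tag{3}$$

**PROPERTY 4:** In $S(x)$ the following statements hold.

(a) The carrier of step $j$ of pass $p$ has price $\kappa_p(t)+z_p^{<j}$ from the preceding deadline (from $t_p$ if $j=1$) through the deadline of that step.

(b) At that deadline $e$, the visited store has price $\kappa_p(e)+z_p^{<j+1}$.

(c) From the period in which store $i$ comes to contain a pass $u$ until the window of its next visit begins, its price is $z_u$ plus a term that does not depend on $x$. This price is at most $2h_iT$.

**PROOF:** We use induction on time. When no stock arrives, the price at a store or carrier grows by its holding cost. There are four kinds of arrival. For each we check that the arriving stock is cheaper than the stock already present.

*Start.* Carrier $U_1$ receives stock at price 0 in period $t_p$.

*Visit.* The visited store $i$ is offered the carrier's price, which is at most $2T$ by (3). By Observation 3 and (2), its old stock is more expensive. The new stock then spends $x_\tau$ periods at rate $1+\gamma^i$ instead of the carrier's rate. For a minor carrier this adds $\gamma^ix_\tau$, and for a major carrier $x_\tau=0$. This proves (b), and also (c) for the base store at the end of a pass.

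*Handover.* Let $e$ be the deadline of step $j$, which is not the last step of $p$. By Observation 3, (2), and (3), the visited store is the cheapest store in period $e$. The next carrier $U$ is therefore offered the price $\kappa_p(e)+z_p^{<j+1}$. There are two cases.

*Case 1: $U$ has not yet served in this pass.* Any stock in $U$ stems from a start in some period $t'\le t_p-2\Theta$. All holding costs are at least $1-\sigma$, so the price of that stock is at least
$$(1-\sigma)(e-t')\ge e-t'-\sigma T\ge e-t_p+\Theta.$$
By (3), this exceeds the offer.

*Case 2: $U$ has already served in this pass.* Then $U$ is minor and last served in step $j+1-s$. Let $e'$ be the deadline of that step. The old stock has price
$$\kappa_p(e')+z_p^{<j+1-s}+(e-e').$$
Exactly one of the steps $j+2-s,\dots,j$ has a major carrier, and that carrier serves for $2\Theta$ periods. Hence $\kappa_p(e)=\kappa_p(e')+(e-e')-2\sigma\Theta$. Since $z_p^{<j+1}\le\sigma\Theta$, the offer is again cheaper. This proves (a).

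*Shift.* Store $i$ is offered the price of store $i-1$, which is at most $2h_{i-1}T$ by (c). By Observation 3 and (2), its old stock is more expensive. So store $i$ takes over the price of store $i-1$.

Finally, a pass contained in store $i$ had price at most $2T$ when it ended, and it has since been held only in stores numbered at most $i$. Its price is thus at most $2T+h_iT\le2h_iT$. ∎

### 5.4. Representing the Quadratic Form by Demands

Number the passes $1,2,\dots$ in order. We regard the source as a store 0 of price zero, which contains a pass 0 with $z_0=0$. Let $(Q_{pu})$ be the symmetric matrix of $Q$. Define $\alpha_{pu}=-Q_{pu}$ for $1\le u<p$, and $\alpha_{p0}=Q_{pp}+\sum_{1\le u<p}Q_{pu}$. Then
$$Q=\sum_p\sum_{0\le u<p}\alpha_{pu}\,(z_p^2-2z_pz_u),\tag{4}$$
and $\alpha_{pu}=0$ unless $u=0$ or $u$ is a partner of $p$. Put
$$\Delta=1+\Theta\max_{p,u}|\alpha_{pu}|,\qquad B=4(\ell+1)h_\ell T.$$

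Every reader has a free link from $G$. It can also be supplied from store $a$, for $0\le a\le\ell$, at fixed cost $4B\Delta a(a+1)$ and unit cost $2B(\ell+1-a)$. For $a=0$ this is its replenishment arc, and the fixed cost is zero as required. Write
$$f(a,\delta)=4B\Delta a(a+1)+2B(\ell+1-a)\delta.$$
The size of a reader's demand selects the store that supplies it.

**PROPERTY 5:** Consider a period $t$ in a window of $S(x)$, and a store $a$ that contains a pass and is not visited in this window. Let a reader have demand $\delta\in[(4a+1)\Delta,(4a+3)\Delta]$ in period $t$. If $G$ has finite price, the least cost of meeting this demand is $\delta\pi(G,t)$. Otherwise it is $f(a,\delta)+\delta\pi(a,t)$.

**PROOF:** A finite price at $G$ is at most $2T$, whereas every other arc into the reader has unit cost at least $2B$. This settles the first case. For the second,
$$f(a'+1,\delta)-f(a',\delta)=2B\,\bigl(4(a'+1)\Delta-\delta\bigr).$$
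This difference is at least $2B\Delta$ for $a'\ge a$, and at most $-2B\Delta$ for $a'<a$. Thus $f(a',\delta)\ge f(a,\delta)+2B\Delta$ for all $a'\ne a$. By Property 4(c), $\delta\pi(a,t)\le4(\ell+1)\Delta\cdot2h_\ell T=2B\Delta$. So store $a$ is a best choice. ∎

For each pass $p$, assign a separate reader to $u=0$ and to each partner $u$ of $p$. Observation 2 shows that there are enough readers. Let $a$ be the store that contains $u$. For each step $\tau$ of $p$, visiting store $i$, give this reader the demands
$$\delta(y)=(4a+2)\Delta+2\alpha_{pu}\gamma^iy\quad\text{in period }e_\tau-y,\qquad 0\le y<n.\tag{5}$$
They lie in the range required by Property 5, because $2\gamma^iy\le\Theta$.

Now put
$$\Gamma=\Theta^2\sum_{p,u}|Q_{pu}|+8(s+2)mn(\ell+1)^2B\Delta,\qquad D=\frac{\rho\Gamma}{8mT}.$$
For each step, give the visited store $i$ the demand $D/h_i$ at the deadline. If the step is shifting, give it the same demand in the shift period. These demands are at least 1, since $\Gamma\ge h_\ell T$ and $\rho\ge8m$. There are no other demands.

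Let $C(x)$ be the cost of $S(x)$, excluding tolls and the fixed costs of costly arcs. We call a function of $x$ *separable* if it is a sum of functions of one digit each.

**PROPERTY 6:** The function $\Phi(x)=C(x)-Q(x)$ is separable, and $-\Gamma\le\Phi(x)\le2\Gamma$.

**PROOF:** By Property 4, the cost of the demands at the stores is affine in the digits, and hence separable.

Consider the reader assigned to $(p,u)$ during step $\tau$, which is step $j$ of $p$ and visits store $i$. In period $e_\tau-x_\tau$ it is supplied from $G$, at price $\kappa_p(e_\tau-x_\tau)+z_p^{<j}$. In the other periods of the window it is supplied from the store that contains $u$. Supplying it from that store in all $n$ periods would have a cost that is affine in $z_u$. Up to a separable function, its actual cost is therefore $\delta(x_\tau)(z_p^{<j}-z_u)$. By (5), and again up to a separable function, this equals
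$$2\alpha_{pu}\,v_j\,(z_p^{<j}-z_u),\qquad\text{where }v_j=\gamma^ix_\tau.$$
We have $\sum_jv_j=z_p$ and $2\sum_jv_jz_p^{<j}=z_p^2-\sum_jv_j^2$. Summing over the steps of $p$ thus gives $\alpha_{pu}(z_p^2-2z_pz_u)$ plus a separable function. By (4), $\Phi$ is separable.

For the bounds, the first term of $\Gamma$ shows that $0\le Q\le\Gamma$. The second term bounds the cost of replenishing all readers directly, so the readers cost at most $\Gamma$. A demand at store $i$ has price at most $2h_{i-1}T$, so by (2) it costs at most $4DT/\rho=\Gamma/(2m)$. There are at most $2m$ such demands. Hence $0\le C\le2\Gamma$. ∎

The tolls of $G$ can now cancel $\Phi$. Let $g_\tau(y)$ be the change in $\Phi$ when digit $\tau$ of the zero vector is changed to $y$. By Property 6,
$$\Phi(x)=\Phi(0)+\sum_\tau g_\tau(x_\tau),\qquad |g_\tau(y)|\le3\Gamma.$$
For each allowed digit $y$ of step $\tau$, give $G$ the nonnegative toll $3\Gamma-g_\tau(y)$ in period $e_\tau-y$. Finally set $F=6m\Gamma$. There is no circularity here, since $C$ depends neither on $F$ nor on these tolls.

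Without tolls, the costly arcs of any canonical schedule have total fixed cost $\Lambda F$. Here $\Lambda$ counts 2 for each step, and a further $\ell-i+2$ for each shifting step that visits store $i$. Thus $\Lambda\le m(\ell+2)$. For every allowed $x$,
$$\operatorname{cost}S(x)=V+Q(x),\qquad\text{where }V=\Lambda F+3m\Gamma+\Phi(0)\ge0.\tag{6}$$
Our choice of constants also gives
$$V+1\le(\Lambda+1)F\le6m^2(\ell+3)\Gamma\le\frac{\rho\Gamma}{48m^2}=\frac{D\Theta}{2}.\tag{7}$$

### 5.5. Excluding Other Schedules

**PROPERTY 7:** If a schedule $S$ costs less than $V+1$, then $\operatorname{cost}S\ge\operatorname{cost}S(x)$ for some allowed $x$.

**PROOF:** Consider a demand $D/h_i$ at store $i$. By (7), its shortest path has length below $h_i\Theta/2$. By Observation 3, the path enters store $i$ in the active interval in which the demand occurs.

Suppose that this interval is the window of step $\tau$. No infinite toll is paid, so the path runs from the exit gate of the step's carrier through $G$ to $i$. It does so in a period $e_\tau-x_\tau$ for which $x_\tau$ is allowed. This defines $x$, and the two arcs have fixed cost $2F$.

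Suppose instead that the interval is a shift period. Then the path runs from some store $i'$ through $G'$ to $i$. Only $G'$ can supply a store in this period, so the path entered $i'$ earlier. Observation 3 gives $h_{i'}\Theta/2<h_i\Theta/2$, that is, $i'\le i-1$. The two arcs have fixed cost $(\ell-i'+1)F\ge(\ell-i+2)F$.

The arcs found in different intervals are distinct, and their fixed costs total at least $\Lambda F$. If $i'<i-1$ in some shift period, or if any further costly arc were open, then $S$ would cost at least $(\Lambda+1)F\ge V+1$. So $S$ has exactly the costly arcs of $S(x)$, and it pays the same tolls on them.

Every other arc of $S$ either enters a reader or is free, and $S(x)$ opens all free arcs. No link leaves a reader, so the prices at the stores and at $G$ are at least as high in $S$ as in $S(x)$. Since $S(x)$ supplies the readers optimally, the claim follows. ∎

**PROOF OF THEOREM 2:** By Property 3, Eq. (6), and Property 7, the timetabled instance has optimal value at most $V$ if the formula is satisfiable, and at least $V+1$ otherwise. Property 2 turns it into an ordinary $L$-location instance whose optimal value decides satisfiability.

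Let poly denote a polynomial in the length of the formula, whose degree may depend on $L$. Both $m$ and $\rho$ are bounded by poly. Therefore
$$T=18m^2n(\rho+1)^\ell\le2^{N/\nu}\,\mathrm{poly}.$$
Every number in the construction arises from integers not exceeding $T$ by a bounded number of operations. Each of these is an arithmetic operation, a rounding, or a sum or maximum of $T^{O(1)}$ terms with a common denominator. All data thus have $O(\log T)$ bits.

The tolls require at most $mn+1$ evaluations of $\Phi$. By Properties 4 and 5, each takes $n\cdot\mathrm{poly}$ time. The instance can therefore be built in $T^2\,\mathrm{poly}$ time.

Consequently, an $O(T^\omega)$ algorithm for the $L$-location problem solves $q$-SAT, for every $q$, in time
$$2^{N\max(\omega,2)/\nu}\,\mathrm{poly}.\tag{8}$$
Since $\nu>2$, any $\omega<\nu$ contradicts SETH. ∎

**COROLLARY 1:** Let $\omega(L)$ be the infimum of those $\omega$ for which the $L$-location problem can be solved exactly in time $T^\omega$ times a polynomial in the largest bit length of the data. Under SETH,
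$$L^2-O(L^{3/2})\le\omega(L)\le L^2+1.$$
Under ETH, $\omega(L)=\Omega(L^2)$.

**PROOF:** For large $L$, take $s=\lceil\sqrt L\,\rceil$ and $k=L-9s-3$. Then $3\le k\le s^2$, and $\nu\ge k(k-s)=L^2-O(L^{3/2})$. By (8), SETH gives $\omega(L)\ge\nu$, and ETH gives $\max(\omega(L),2)\ge\delta\nu$ for a fixed $\delta>0$. The upper bound is Theorem 1. Here bit lengths are measured after the data have been put over a common denominator. In our instances they remain $O(\log T)$ when this is done. ∎

For example, $s=4$ and $k=16$ give $L=55$ and $\nu=192$. A block network for 55 locations would have only $O(T^{110})$ arcs.

## 6. SPECIAL CASES AND EXTENSIONS OF THE MODEL

### 6.1. Restricted Cost Structures

The construction uses different holding costs, fixed transshipment costs, and unit costs of high precision. Each of the three is needed.

**THEOREM 3:** For fixed $L$, the problem can be solved with $O(T^{L+1}\log T)$ operations if all holding costs are equal, or if all $A_{ij}$ are zero. If all unit costs are integers of size at most $W\ge1$, it can be solved with $O(W^LT^{L+1}\log(WT))$ operations.

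**PROOF:** Equal holding costs are the case $r=1$ of Theorem 1.

If all $A_{ij}$ are zero, we may keep every transshipment arc open. Consider a path from $(j,t')$ to $(i,t)$, and let $t'<t''\le t$. Deleting $t''-t'$ of its inventory moves gives a path from $(j,t'')$ to $(i,t)$ that is no longer. The price vector is therefore determined by the latest open replenishment arc at each location. This leaves at most $(T+1)^L$ vectors per period in the algorithm of Theorem 1.

In the last case, Property 1 shows that every finite price is an integer of size at most $W(T+2^L)$. There are thus $O((WT)^L)$ price vectors. ∎

### 6.2. Joint Replenishment Costs

Let the fixed replenishment cost of a period be any nondecreasing function of the set of locations that replenish. Our algorithm enumerates the arcs opened in each period, so Theorems 1 and 3 remain valid. The lower bound also applies, since it holds when this function is identically zero.

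## 7. DISCUSSION AND CONCLUSIONS

The polynomial solvability established in [6] extends to every fixed number of locations. The description of a plan by one date per location, however, cannot lead to a $T^{O(L)}$ algorithm unless ETH fails. Under SETH, enumerating price vectors is optimal up to lower-order terms in the exponent. The cause is the combination of two features that [6] brought to the transshipment literature, namely fixed transshipment costs and a holding cost differential.

The lower bound concerns exact solutions and is informative only for large $L$. It says nothing about the best exponent for two or three locations. Its instances have asymmetric transshipment costs, and they relay stock through several locations within a period. We do not know whether the quadratic exponent persists with symmetric costs, or when each unit may cross only one link per period. Closing the remaining gap of order $L^{3/2}$ is also open.
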